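\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{\LARGE \bf Feedforward Perturbations of Safety-Filtered Contractive Systems With an Application to Model-Independent Steering}
\author{Claude}
\date{Autonomous unpublished manuscript}
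\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A safety filter can destroy the incremental stability of a contractive system and trap its trajectories against an obstacle. We show that a feedforward signal, which never reads the state, can repair this without any change to the filter. We consider the minimum-norm filter for one strict control barrier function with a compact safe set. The input matrix is constant, there are at least two unconstrained inputs, and the critical points of the barrier along the input directions are nondegenerate. Suppose that each state can be steered individually to the equilibrium under the barrier constraint. Then a bounded feedforward restores incremental exponential stability, at any rate below the nominal one, on every compact subset of an open set of full measure. Switching it off at time $T$ brings all initial states to the equilibrium except a fraction that is exponentially small in $T$, and this order is optimal. If the equilibrium also maximizes the barrier locally along the input directions, the feedforward needs no model. Under mild regularity, one random and possibly unbounded signal, depending only on the number of inputs, makes every such system converge almost surely from each initial state.
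\end{abstract}

\begin{keywords}
Contractivity, control barrier functions, safe control, time-varying systems, open-loop control.
\end{keywords}

\section{Introduction}

A contractive system forgets its initial condition exponentially fast, and it continues to do so under any additive signal \cite{lohmiller,sontag,bullo}. One feedforward input can therefore steer all of its trajectories at once. Safety is commonly enforced by a filter that changes the input as little as a control barrier function (CBF) allows \cite{ames}, and such a filter does not respect contraction. Controllers of this kind create asymptotically stable undesired equilibria \cite{reis}, which persist under broad changes of the barrier function \cite{chen-equilibria}. Filters also create limit cycles, and for some obstacles a stable undesired equilibrium appears for every stabilizing nominal controller \cite{mestres}. The usual remedies redesign the state feedback, through navigation functions \cite{koditschek}, optimized nominal policies \cite{chen-policy}, modulated constraints \cite{xue} or reachability certificates \cite{vats}.

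Oliveira, Honarpisheh, Bozdag and Sznaier \cite{oliveira} proposed another route. They identified time-varying perturbations that preserve incremental exponential stability (IES), and they used a vanishing feedforward to guide a contractive system around an obstacle while a filter enforces safety. Their design starts from a ball of initial states and a given safe path. Convergence is conditional on the feasibility of their filter, which has to be checked afterwards along each trajectory, and IES of the filtered system is not established. This raises a basic question: how much of what feedback can achieve under a barrier constraint can be achieved by a signal that is the same for all initial states?

In this paper, we answer that question for the standard minimum-norm filter. We assume one strict CBF with a compact safe set, a constant input matrix with at least two unconstrained inputs, and nondegeneracy of the critical points of the barrier along the input directions. The system may be underactuated, and the weight and gain of the filter are arbitrary. An obviously necessary condition is that each state can be steered to the equilibrium by an input of its own. Theorem~\ref{thm:main} shows that this is sufficient. There are then finitely many input pulses which, played in random order, capture each initial state except with exponentially small probability. The captured trajectories are IES at almost the nominal rate, and they converge to the equilibrium once the signal stops. Proposition~\ref{prop:sharp} shows that an exponentially small exceptional set is unavoidable for bounded vanishing signals.

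As an application, we remove the model from the design of the feedforward when the equilibrium is a local maximizer of the barrier along the input directions. Theorem~\ref{thm:universal} provides a single random signal, not necessarily bounded, under which every such system converges almost surely, provided that its data are $C^3$ and its gain function has positive slope. The signal does not depend on the obstacles, the drift, the filter or the state dimension. This covers a double integrator with a suitably weighted backstepping barrier in any smooth, compact and connected workspace of dimension at least two. Both theorems are existence results, and their constants are not explicit.

Several ingredients have precedents. Oscillatory open-loop inputs are the basis of vibrational control \cite{meerkov}, and random motions have long been used to escape local minima \cite{barraquand}. Merging states two at a time with a common input is familiar from synchronizing automata and sensorless manipulation \cite{erdmann,mahadev,fekete}. The closest result in continuous space is \cite[Lemma 3.1]{burdzy}, where one point pursues the trail of another under normal reflection, with no drift and full actuation. Universal plans for blind robots \cite{timperi,david} guarantee that a goal is \emph{visited}. Convergence requires more, since a trajectory that has arrived must not be carried away by the signal that frees the others. The new tool here is Lemma~\ref{lem:ratchet}, which shows that the filter itself can be made to hold one trajectory while another is steered.

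\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\Ball_r$ for the closed Euclidean ball of radius $r$ about the origin, and $[a]_+=\max\{a,0\}$. Gradients and Jacobians are denoted by $\nabla$. All inputs are piecewise continuous. A \emph{pulse} is an input on a bounded time interval, and a \emph{rest} is a pulse that is identically zero.

\subsection{Contraction Theory}

\begin{definition}
A time-varying system is \emph{IES with rate $c'>0$ on a set $\Omega$} if there is $K$ such that any two solutions starting in $\Omega$ at time $0$ satisfy
\begin{equation}
|x(t)-y(t)|\le Ke^{-c'(t-s)}|x(s)-y(s)|,\quad t\ge s\ge0 .
\end{equation}
\end{definition}

Let $|\cdot|_*$ be a norm, with logarithmic norm $\mu(A)=\lim_{s\to0^+}(\|I+sA\|_*-1)/s$. We use the following standard fact \cite{sontag,bullo}. If $\mu(\nabla f)\le-c$ on a convex set, and two solutions of $\dot x=f(x)+a(t)$ remain in that set, then
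\begin{equation}\label{eq:contraction}
|x(t)-y(t)|_*\le e^{-c(t-s)}|x(s)-y(s)|_*,\quad t\ge s .
\end{equation}

\subsection{Safety Filters}

We consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+B\bigl(u+l(t)\bigr),\qquad x\in\R^n ,
\end{equation}
where $B\in\R^{n\times m}$ has rank $m$, $l$ is the feedforward, and $u$ is the output of the safety filter
\begin{equation}\label{eq:qp}
\begin{aligned}
\min_{u\in\R^m}\ & u^\top G(x)u\\
\text{s.t. }& \nabla h(x)^\top\bigl(f(x)+B(u+l)\bigr)\ge-\kappa(h(x)).
\end{aligned}
\end{equation}
After a linear change of coordinates, $x=(q,v)\in\R^{n-m}\times\R^m$, $f=(f_q,f_v)$ and $B=[0\ \ I_m]^\top$. The variable $q$ is absent if $m=n$. We put
\begin{equation}
e=B^\top\nabla h=\nabla_vh,\qquad \phi=\nabla h^\top f+\kappa(h).
\end{equation}
A \emph{system} is a quadruple $\Sigma=(f,h,G,\kappa)$ satisfying the following standing assumption.

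\begin{assumption}\label{as:main}
We have $m\ge2$, the data are $C^2$, and the following hold on some ball $\Ball_R$.
\begin{itemize}
\item[(a)] $f(0)=0$, and $\mu(\nabla f)\le-c<0$ for some norm $|\cdot|_*$.
\item[(b)] $h(0)>0$, $h<0$ on $\partial\Ball_R$, $G$ is symmetric positive definite, and $\kappa$ is strictly increasing with $\kappa(0)=0$. The safe set is $\cS=\{x\in\Ball_R:h(x)\ge0\}$.
\item[(c)] On $\cZ=\{x\in\cS:e(x)=0\}$, we have $\phi>0$ and $\nabla_v^2h$ is nonsingular.
\end{itemize}
\end{assumption}

The inequality in (c) says that $h$ is a strict CBF. It makes \eqref{eq:qp} feasible for every $x\in\cS$ and every $l$, with solution
\begin{equation}\label{eq:u}
u=[-\phi-e^\top l]_+\,\frac{G^{-1}e}{e^\top G^{-1}e}.
\end{equation}
For bounded $l$ the filter is \emph{inactive}, meaning $u=0$, in a neighborhood of $\cZ$. The closed-loop field $F(x,l)$ is therefore locally Lipschitz near $\cS\times\R^m$. Along its solutions,
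\begin{equation}\label{eq:hdot}
\dot h=\max\{\nabla h^\top f+e^\top l,\ -\kappa(h)\},
\end{equation}
so $\cS$ is forward invariant under every feedforward. Unless stated otherwise, a solution is a closed-loop solution in $\cS$, and open subsets of $\cS$ are relatively open.

Fix an open $|\cdot|_*$-ball $\cD$ about the origin on whose closure $h>0$ and $\phi>0$. During a rest, the filter is inactive in $\cD$, and \eqref{eq:contraction} shows that $\cD$ is forward invariant and shrinks to the origin.

\begin{definition}
A system is \emph{steerable} if for every $x_0\in\cS$ there is an input $w$ such that the solution of $\dot x=f(x)+Bw$ from $x_0$ satisfies $\dot h\ge-\kappa(h)$ and tends to the origin.
\end{definition}

Taking $l=w$ leaves the filter inactive, and conversely any closed-loop solution yields $w=u+l$. Hence a system is steerable if and only if each state is carried into $\cD$ by some pulse, which may depend on that state.

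\begin{definition}
A state in $\cS\setminus\cZ$ is \emph{regular}, and a solution is regular if all of its states are. The \emph{ridge} is the set $\cR=\{x\in\cZ:\nabla_v^2h(x)\prec0\}$. A \emph{ridge solution} is a solution, under some feedforward, that lies in $\cR$ for all $t\ge0$.
\end{definition}

By Assumption~\ref{as:main}(c), the ridge is compact. To compare different systems, we take $R$ rational and regard $\kappa$ as a function on $[-R',R']$, where $R'>\max|h|$ is an integer. We call $(n,R,R')$ the \emph{frame} of the system.

\begin{definition}
A \emph{compact family} is a finite union of sets of systems, all with the same $m$, such that each set has a fixed frame and is compact in the $C^2$ norm.
\end{definition}

For a compact family, the set of pairs $(\Sigma,x_0)$ with $x_0$ in the safe set of $\Sigma$ is compact. By \eqref{eq:u}, the response to a fixed pulse depends continuously on this pair.

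\section{Incremental Stability of Filtered Systems}

Proposition 1 of \cite{oliveira} gives IES on a whole invariant set when the expansion caused by a perturbation is dominated, on average, by the nominal contraction. No such conclusion is possible for a filter around an obstacle. Under IES on $\cS$, the flow would deform $\cS$ within itself into a set of arbitrarily small diameter, which cannot happen if $\cS$ is a noncontractible manifold with boundary. We must therefore give up some initial states, and our aim is to give up as few as possible.

\subsection{The Filter as a Ratchet}

By \eqref{eq:hdot}, a large input can raise $h$ quickly but can lower it only slowly. A fast oscillation that is tangent to the level set of $h$ at one state has almost no net effect on that state. We will show that the same oscillation drives states near the ridge back toward it. The construction needs a regular solution, so we begin with a technical lemma.

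\begin{lemma}\label{lem:avoid}
Suppose that a pulse of duration $T$ carries a regular state into an open set $U\subset\cS$. Then some pulse of duration $T$ does so along a regular solution.
\end{lemma}

\begin{proof}
Let $l$ be the given pulse, and consider the inputs $l+\xi$ with $|\xi|\le1$. Choose $c_1>0$ such that the smallest singular value of $\nabla_v^2h=(\nabla e)B$ is at least $3c_1$ on $\cZ$. Choose $r_1>0$ such that, on the ball of radius $r_1$ about any $\zeta\in\cZ$, the filter is inactive for these inputs and $\|\nabla e-\nabla e(\zeta)\|\le c_1$. Divide $[0,T]$ into intervals of length $\theta$, so short that no solution moves by more than $r_1/2$ during one of them.

Fix one interval, measure time from its left endpoint, and fix a regular initial state. Let $x(t;\xi)$ be the solution for a constant $\xi$. Call $\xi$ \emph{bad} if $x(t;\xi)\in\cZ$ for some $t\in(0,\theta]$. If a bad value exists, then all these solutions stay in one of the balls above. They are thus unfiltered, and Gr\"onwall's inequality gives
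\begin{equation}
x(t;\xi)-x(t;\xi')=tB(\xi-\xi')+O(t^2|\xi-\xi'|).
\end{equation}
For $\theta$ small, independently of the interval and of the initial state, it follows that
\begin{equation}
|e(x(t;\xi))-e(x(t;\xi'))|\ge c_1t|\xi-\xi'|.
\end{equation}
If $x(t;\xi)$ and $x(t';\xi')$ both lie in $\cZ$, we obtain $c_1t|\xi-\xi'|\le|e(x(t;\xi'))|\le C|t-t'|$ for a constant $C$. The bad values therefore form a locally Lipschitz image of a subset of $(0,\theta]$. Since $m\ge2$, they have measure zero.

Now treat the intervals in order, choosing on each a value of $\xi$ that is not bad. The resulting solution is regular, and it ends in $U$ if these values are small enough.
\end{proof}

\begin{lemma}\label{lem:ratchet}
Let $x^*$ be a regular solution of a system $\Sigma^*$ on $[0,T]$. There are pulses $l_N$, defined for all large integers $N$, with durations $T_N\to T$ and the following properties.
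\begin{itemize}
\item[(a)] In $\Sigma^*$, the pulse $l_N$ carries $x^*(0)$ to a state that tends to $x^*(T)$ as $N\to\infty$.
\item[(b)] For every compact family $\cF$ with $m$ inputs and every $\varepsilon>0$, there are $\delta>0$ and $N_0$ such that the following holds for all $N\ge N_0$ and $\Sigma\in\cF$. If $\bar y$ is a ridge solution of $\Sigma$, and $y$ is a solution of $\Sigma$ under $l_N$ with $|y(0)-\bar y(0)|\le\delta$, then $|y-\bar y|<\varepsilon$ on $[0,T_N]$.
\end{itemize}
\end{lemma}

\begin{proof}
Starred objects refer to $\Sigma^*$, and $l^*$ is the pulse that generates $x^*$. The letter $C$ denotes constants that do not depend on $N$, on $\Sigma\in\cF$, or on the solutions $y$ and $\bar y$.

\emph{Step 1: Bursts.} Choose $\gamma>0$ with $|e^*|\ge2\gamma$ along $x^*$. Let $p\in\cS^*$ satisfy $|e^*(p)|\ge\gamma$. Since $m\ge2$, there is a skew-symmetric matrix $W$ with $\|W\|=1$ and $|We^*(p)|=|e^*(p)|$. Define
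\begin{equation}
X_p(z)=We^*(z)/|e^*(p)| .
\end{equation}
Then $|X_p(p)|=1$ and $e^{*\top}X_p\equiv0$, and $X_p$ has a Lipschitz constant $L_1$ that does not depend on $p$. Fix $\lambda>0$ with $L_1\lambda\le1/5$. Let $\sigma:[0,\lambda]\to\cS^*$ be the integral curve of $BX_p$ from $p$, along which $h^*$ is constant. Gr\"onwall's inequality gives $|X_p(\sigma)-X_p(p)|\le\exp(1/5)-1<1/4$, so
\begin{equation}\label{eq:sigma}
|\sigma(\lambda)-p|\ge3\lambda/4 .
\end{equation}

Define a sign $s(t)$ on $[0,4\lambda/N^2]$ as follows. The \emph{outward part} consists of $N$ \emph{triples} of values $+1,-1,+1$, each value being held for time $\lambda/N^3$. It is followed by the value $-1$ for time $\lambda/N^2$. Thus $\vartheta(t)=N^2\int_0^ts$ stays in $[0,\lambda]$, equals $\lambda$ after the outward part, and returns to $0$.

Let $z$ be the solution of $\Sigma^*$ from $p$ under $l=N^2s(t)X_p(z)$. The \emph{burst at $p$} is this input, recorded as a function of time. Since $e^{*\top}l=0$, formula \eqref{eq:u} gives
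\begin{equation}\label{eq:z}
\dot z=F^*(z,0)+N^2s(t)BX_p(z).
\end{equation}
Without the first term, the solution would be $\sigma(\vartheta(t))$. That term is bounded and $\int N^2|s|=4\lambda$, so Gr\"onwall's inequality gives $|z(t)-\sigma(\vartheta(t))|\le C/N^2$. In particular, the burst returns $z$ to within $C/N^2$ of $p$. Integrating \eqref{eq:z} over the outward part and using \eqref{eq:sigma}, we also get, for large $N$,
\begin{equation}\label{eq:push}
\Bigl|\int_{\rm out}l\,dt\Bigr|\ge\lambda/2 .
\end{equation}

\emph{Step 2: The pulses.} Run $\Sigma^*$ from $x^*(0)$ through $N$ \emph{cycles}. Cycle $i=0,\dots,N-1$ consists of the burst at the current state $p_i$, followed by the restriction of $l^*$ to $[iT/N,(i+1)T/N]$. The recorded input is $l_N$, and $T_N=T+4\lambda/N$. As long as $|e^*(p_i)|\ge\gamma$, the errors $E_i=|p_i-x^*(iT/N)|$ satisfy
\begin{equation}
E_{i+1}\le(1+C/N)(E_i+C/N^2),\qquad E_0=0 .
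\end{equation}
For large $N$, induction gives $E_i\le C/N$ and $|e^*(p_i)|\ge\gamma$ for all $i\le N$. Hence $l_N$ is well defined and (a) holds.

\emph{Step 3: Depth below the ridge.} By the implicit function theorem and compactness, there are $\rho,C_0>0$ with the following properties, uniformly over $\cF$. Let $y=(q,v)$ be within $\rho$ of a ridge point $(\bar q,\bar v)$, and let $\pi$ be the critical point of $h(q,\cdot)$ nearest to $v$. Then $\pi$ is locally a $C^1$ function of $q$ with derivative bounded by $C_0$, and $|\pi-\bar v|\le C_0|q-\bar q|$. Moreover, the \emph{depth} $d=h(q,\pi)-h(q,v)$ satisfies
\begin{equation}\label{eq:depth}
\frac{|v-\pi|^2}{C_0}\le d\le C_0|v-\pi|^2,\qquad |v-\pi|\le C_0|e(y)| .
\end{equation}
We may assume $\varepsilon\le\rho$ and $T_N\le T+1$. Take $\eta>0$ so small that $r:=\sqrt{3C_0\eta}\le\lambda/10$. Take $\delta<\varepsilon$ so small that $d(0)\le\eta$. Both numbers will be fixed in Step 5, and from now on $C$ may depend on $\eta$. Let $t_1$ be the first time at which $|y-\bar y|=\varepsilon$, or $T_N$ if there is none. We work on $[0,t_1]$.

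Put $a(t)=e(y(t))^\top l_N(t)$. The velocity $\dot q=f_q(y)$ is bounded, and hence so is the time derivative of $h(q,\pi)$. By \eqref{eq:hdot},
\begin{equation}\label{eq:ddot}
\dot d\le C-[a]_+ .
\end{equation}
A cycle lasts at most $C/N$. For large $N$, therefore, $d$ increases by less than $\eta$ over any part of a cycle. By \eqref{eq:depth}, $|e|$ is bounded away from zero where $d\ge\eta$. There, \eqref{eq:u} gives a constant $\beta>0$, independent of $N$, such that
\begin{equation}\label{eq:slip}
|\dot v-l_N|\le\beta|a|+C .
\end{equation}

\emph{Step 4: For large $N$, the depth decreases over any complete cycle on which $\eta\le d\le3\eta$.} During the outward part of the burst in such a cycle, $|v-\pi|\le r$ and $\pi$ moves by at most $C/N^2$. So $v$ changes by at most $2r+C/N^2\le\lambda/4$. Together with \eqref{eq:push} and \eqref{eq:slip}, this gives
\begin{equation}\label{eq:abs}
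\lambda/4\le\beta\int_{\rm out}|a|\,dt+C/N^2 .
\end{equation}
During the burst, $a=N^2s\,\alpha$ with $\alpha=e(y)^\top X_p(z)$. Both $y$ and $z$ have speed at most $CN^2$. Hence, during one triple, $\alpha$ stays within $C/N$ of its initial value $\alpha_0$. Each triple contains both signs, so over that triple
\begin{equation}
\int|a|\le\frac{3\lambda|\alpha_0|}{N}+\frac{C}{N^2},\qquad
\int[a]_+\ge\frac{\lambda|\alpha_0|}{N}-\frac{C}{N^2}.
\end{equation}
Summing over the $N$ triples and using \eqref{eq:abs}, we find
\begin{equation}
\int_{\rm out}[a]_+\,dt\ge\frac{\lambda}{12\beta}-\frac CN .
\end{equation}
By \eqref{eq:ddot}, the change of $d$ over the cycle is at most $C/N-\lambda/(12\beta)$, which is negative for large $N$.

\emph{Step 5: Confinement.} Suppose that $d\le2\eta$ at the start of a cycle, as is the case for the first one. Then $d<3\eta$ during that cycle. If $d\le\eta$ at some instant of the cycle, then $d<2\eta$ at its end. Otherwise Step 4 gives the same conclusion. By induction, $d<3\eta$ on all of $[0,t_1]$, and so
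\begin{equation}
|y-\bar y|\le(1+C_0)|q-\bar q|+r .
\end{equation}
No input enters the equation $\dot q-\dot{\bar q}=f_q(y)-f_q(\bar y)$. Gr\"onwall's inequality thus yields $|y-\bar y|\le C_1(\delta+r)$ on $[0,t_1]$, where $C_1$ depends only on $\cF$ and $T$. Fix $\eta$ and then $\delta$ so that also $C_1(\delta+r)<\varepsilon$, and then take $N_0$ large. The distance never reaches $\varepsilon$, which proves (b).
\end{proof}

\subsection{Time-Varying Feedforward}

The origin need not lie on the ridge. In the next lemma we move it there, hold it while a second state is brought alongside, and return the two together.

\begin{lemma}\label{lem:pair}
In a steerable system, for every $x\in\cS$ there is a pulse that carries both $0$ and $x$ into $\cD$.
\end{lemma}

\begin{proof}
Let $\cP\subset\cS\times\cS$ be the closure of the set of pairs to which $(0,x)$ can be carried by a common pulse. This set is compact and is mapped into itself by every pulse. Since $\cD$ is open, it suffices to show that $\cP$ meets $\cD\times\cD$.

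Choose $(y_0,x_0)\in\cP$ with $h(y_0)$ maximal. We claim that $y_0\in\cR$. Suppose not. If $e(y_0)\ne0$, let $\xi=e(y_0)/|e(y_0)|$. If $e(y_0)=0$, let $\xi$ be a unit eigenvector of $\nabla_v^2h(y_0)$ with a positive eigenvalue. In both cases $h(y_0+s_0B\xi)>h(y_0)$ for a small $s_0>0$. Apply $l=V\xi$ for time $s_0/V$, with $V$ large. The unfiltered solution is $y(t)=y_0+VtB\xi+O(t)$, uniformly in $V$. In the first case $e(y)^\top\xi\ge|e(y_0)|/2$. In the second case $\phi(y)>0$ and $e(y)^\top\xi\ge c_2Vt-O(t)\ge0$ for some $c_2>0$. Either way $\phi+e^\top l>0$, so the filter is inactive and $y$ is the closed-loop solution. Its endpoint tends to $y_0+s_0B\xi$ as $V\to\infty$, which contradicts maximality.

Next, there is a ridge solution $\bar y$ starting at $y_0$. Indeed, near a ridge point the set $\{e=0\}$ is a $C^1$ graph $v=\pi(q)$ on which $\phi>0$. Solve $\dot q=f_q(q,\pi(q))$, and put $v=\pi(q)$ and $\bar l=\dot v-f_v$. The filter is inactive along this curve, so it is a closed-loop solution and remains in $\cS$. Since $\cR$ is compact, it continues for all $t\ge0$.

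Let $y^*$ be an $\omega$-limit point of $\bar y$. By steerability, some pulse carries an open neighborhood $U\subset\cS$ of $y^*$ into $\cD$. It now suffices to show that $\cP$ meets $U\times U$. Consider the solution from $x_0$ under $\bar l$. If it stays in $\cZ$ forever, it is unfiltered and approaches $\bar y$ by \eqref{eq:contraction}, and we are done. Otherwise, after advancing both solutions under $\bar l$ and resetting the time, we may assume that $x_0$ is regular.

The point $y^*$ is the first component of a pair in $\cP$. Hence some pulse carries the origin, and with it a neighborhood of the origin, into $U$. We can thus carry $x_0$ into $\cD$, rest for any sufficiently long time, and then move into $U$. So, for every large $T$, some pulse of duration exactly $T$ carries $x_0$ into $U$. Choose such a $T$ with $\bar y(T)\in U$. By Lemma~\ref{lem:avoid}, the solution from $x_0$ can be taken regular. Apply Lemma~\ref{lem:ratchet} to it, with $\Sigma^*=\Sigma$ and $\cF=\{\Sigma\}$. For large $N$, the pulse $l_N$ carries $x_0$ into $U$ by (a), and it carries $y_0$ into $U$ by (b).
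\end{proof}

We can now state the first main result. We write $\varphi(t;x_0)$ for the solution that starts from $x_0$ at time $0$.

\begin{theorem}\label{thm:main}
Let $\Sigma$ satisfy Assumption~\ref{as:main} and be steerable, and let $0<c'<c$. There are pulses $l_1,\dots,l_J$ of a common duration $\tau$, and a constant $K$, with the following properties. Let $l$ be any infinite concatenation of these pulses, and put
\begin{equation}
\cA_k=\{x_0\in\cS:\varphi(k\tau;x_0)\in\cD\}.
\end{equation}
\begin{itemize}
\item[(i)] The sets $\cA_k$ are open and increase with $k$. Any two solutions starting in $\cA_k$ satisfy, for $t\ge s\ge0$,
\begin{equation}\label{eq:ies}
|x(t)-y(t)|_*\le K^{k+2}e^{-c'(t-s)}|x(s)-y(s)|_* .
\end{equation}
\item[(ii)] If $l$ is set to zero after time $k\tau$, then \eqref{eq:ies} still holds. Every solution starting in $\cA_k$ then has $u=0$ after time $k\tau$ and converges to the origin with rate $c$.
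\item[(iii)] If the pulses are drawn independently and uniformly, then $\mathbb P(x_0\notin\cA_k)\le(1-1/J)^k$ for every $x_0\in\cS$ and $k\ge1$.
\item[(iv)] For every Borel probability measure $\nu$ on $\cS$, some deterministic concatenation satisfies $\nu(\cS\setminus\cA_k)\le(1-1/J)^k$ for all $k\ge1$.
\end{itemize}
Conversely, if pulses with these properties exist, then $\Sigma$ is steerable.
\end{theorem}

\begin{proof}
Fix $x\in\cS$, and let $x^*$ be an $\omega$-limit point of the solution from $x$ with $l=0$. By Lemma~\ref{lem:pair}, some pulse carries neighborhoods $U_0$ of $0$ and $U^*$ of $x^*$ into $\cD$. There are arbitrarily long rests that carry $x$ into $U^*$, and every long rest maps $\cD$ into $U_0$. Such a rest followed by the pulse therefore maps both $\cD$ and a neighborhood of $x$ into $\cD$.

Finitely many of these neighborhoods cover $\cS$. Extend the corresponding $J$ pulses by rests to a common duration $\tau_0$. Let $A$ bound their amplitudes, and let $L$ be a Lipschitz constant of $F(\cdot,l)$ on $\cS$ in the norm $|\cdot|_*$, valid for $|l|\le A$. Append to each pulse a further rest of length $\tau_1$, so large that
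\begin{equation}\label{eq:average}
L\tau_0-c\tau_1\le-c'\tau,\qquad \tau=\tau_0+\tau_1 .
\end{equation}
Every resulting pulse maps $\cD$ into $\cD$, and every state is carried into $\cD$ by at least one of them.

It follows that the open sets $\cA_k$ increase. Two solutions that begin a pulse in $\cD$ spend its last $\tau_1$ time units in $\cD$. By \eqref{eq:contraction} and \eqref{eq:average}, the pulse multiplies their distance by at most $e^{-c'\tau}$. The interval $[s,t]$ consists of complete pulses after time $k\tau$ and a remainder of length at most $(k+2)\tau$. On the remainder, distances grow with rate at most $L$. This proves (i) with $K=e^{(L+c')\tau}$. A rest of length $\tau$ also maps $\cD$ into itself and multiplies distances there by at most $e^{-c\tau}$, which gives (ii).

Whatever the current state is, a uniformly drawn pulse carries it into $\cD$ with probability at least $1/J$. This proves (iii). For (iv), suppose that the first $k$ pulses have been chosen. Then $\cS\setminus\cA_k$ is covered by the $J$ sets of initial states that the possible next pulses would bring into $\cD$. Choose the pulse whose set has the largest measure within $\cS\setminus\cA_k$. Finally, (iii) implies that each state is carried into $\cD$ by some pulse, which is the converse.
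\end{proof}

Taking $\nu$ to be the normalized Lebesgue measure gives the following statement.

\begin{corollary}\label{cor:volume}
Under the hypotheses of Theorem~\ref{thm:main}, there are a bounded feedforward $l$ and an open set $\cA\subset\cS$ of full measure such that the closed loop is IES with rate $c'$ on every compact subset of $\cA$. For each $T\ge\tau$, switching $l$ off at time $\lfloor T/\tau\rfloor\tau$ steers all of $\cS$ safely to the origin, except for a volume fraction of at most $(1-1/J)^{\lfloor T/\tau\rfloor}$.
\end{corollary}

\begin{proof}
Use the concatenation from (iv) and put $\cA=\bigcup_k\cA_k$. Every compact subset of $\cA$ lies in some $\cA_k$. Now apply (i) and (ii).
\end{proof}

\begin{remark}
Inequality \eqref{eq:average} is an averaged contraction condition in the spirit of \cite{oliveira}, imposed only along the captured trajectories. Since $A$ and $\tau_0$ do not depend on $\tau_1$, the time average of $|l|$ can be made arbitrarily small.
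\end{remark}

\begin{remark}
If $\cA=\cS$, then compactness gives $\cA_k=\cS$ for some $k$. The flow then deforms $\cS$ into the convex set $\cD$, so $\cS$ is contractible. In all other cases the exceptional null set is nonempty, as it is for navigation functions \cite{koditschek}.
\end{remark}

\section{Safe Steering Via a Universal Feedforward}

The pulses of Theorem~\ref{thm:main} depend on the system. However, the pulses $l_N$ of Lemma~\ref{lem:ratchet} hold states near the ridge of any system, and not only of the system for which they were designed. We exploit this when the target itself lies on the ridge.

\begin{assumption}\label{as:ridge}
The system is steerable, $\nabla_vh(0)=0$, and $\nabla_v^2h(0)\prec0$.
\end{assumption}

\begin{problem}\label{prob:universal}
Given only the number $m$ of inputs, find a feedforward that drives the filtered system to the origin.
\end{problem}

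The filter still evaluates \eqref{eq:qp} at the current state. The feedforward has no access to the state or to the data $(f,h,G,\kappa)$, and it is not told when the origin has been reached. We first treat a compact family.

\begin{proposition}\label{prop:family}
Let $\cF$ be a compact family of systems satisfying Assumption~\ref{as:ridge}, and let $\varepsilon>0$. There are $r>0$ and finitely many pulses of a common duration such that, in every $\Sigma\in\cF$:
\begin{itemize}
\item[(a)] with $l=0$, solutions from $\Ball_r$ stay in $\Ball_\varepsilon$ and converge to the origin exponentially, uniformly over $\cF$;
\item[(b)] under each pulse, solutions from $\Ball_r$ stay in $\Ball_\varepsilon$ and end in $\Ball_r$;
\item[(c)] every state in $\cS$ is carried into $\Ball_r$ by at least one of the pulses.
\end{itemize}
\end{proposition}

\begin{proof}
The norm $|\cdot|_*$ and the ball $\cD$ of one system also serve for all nearby systems. By compactness, there are $\rho_0,c_0>0$ and $K_0\ge1$ such that, in every $\Sigma\in\cF$, we have $\Ball_{\rho_0}\subset\cS$, and solutions from $\Ball_{\rho_0}$ with $l=0$ satisfy $|x(t)|\le K_0e^{-c_0t}|x(0)|$. Put $r=\min\{\rho_0,\varepsilon/K_0\}$ and $r'=r/K_0$. Then (a) holds.

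Fix $\Sigma^*\in\cF$ and $x\in\cS^*$. We construct a pulse that carries $x$ into the interior of $\Ball_{r'}$ in $\Sigma^*$, and that maps $\Ball_r$ into $\Ball_{r'}$, without leaving $\Ball_\varepsilon$, in every $\Sigma\in\cF$. Let $\Omega$ be the $\omega$-limit set of the solution of $\Sigma^*$ from $x$ with $l=0$.

Suppose first that $\Omega\subset\cZ^*$. The filter is inactive on this compact invariant set, so $0\in\Omega$ by \eqref{eq:contraction}. The solution from $x$ then converges to the origin, and a long rest is the required pulse.

Otherwise, $\Omega$ contains a regular state $x^*$. By steerability and Lemma~\ref{lem:avoid}, a regular solution of $\Sigma^*$ leads from $x^*$ into the interior of $\Ball_{r'}$. By Assumption~\ref{as:ridge}, $\bar y\equiv0$ is a ridge solution of every $\Sigma\in\cF$. Lemma~\ref{lem:ratchet} therefore provides a pulse and a number $\delta>0$ with two properties. In $\Sigma^*$, the pulse carries a neighborhood $U^*$ of $x^*$ into the interior of $\Ball_{r'}$. In every $\Sigma\in\cF$, it keeps the solutions from $\Ball_\delta$ inside $\Ball_{r'}$. Precede it by a rest of length $t$ that carries $x$ into $U^*$ in $\Sigma^*$ and satisfies $K_0e^{-c_0t}r\le\delta$. This is the required pulse.

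By continuous dependence, the same pulse works for all pairs near $(\Sigma^*,x)$. Finitely many such neighborhoods cover the compact set of pairs. Extend the corresponding pulses by rests to a common duration. A rest maps $\Ball_{r'}$ into $\Ball_r$, so (b) and (c) follow.
\end{proof}

\begin{lemma}\label{lem:exhaust}
For each $m\ge2$, there are compact families $\cF_1\subset\cF_2\subset\cdots$ of systems satisfying Assumption~\ref{as:ridge} whose union contains every such system with $m$ inputs, $C^3$ data and $\kappa'>0$.
\end{lemma}

\begin{proof}
Fix a frame. Let $\mathcal X$ be the Banach space of $C^2$ quadruples with $G$ symmetric, $f(0)=0$, $\kappa(0)=0$ and $\nabla_vh(0)=0$. Let $\mathcal U\subset\mathcal X$ consist of those that satisfy Assumptions~\ref{as:main} and~\ref{as:ridge} and have $\kappa'>0$. We claim that $\mathcal U$ is open.

Under a small perturbation, $\cS$ and $\cZ$ remain in small neighborhoods of the original sets. All conditions other than steerability are strict inequalities on compact sets, so they persist, with the same norm and the same ball $\cD$. By compactness of $\cS$, finitely many pulses suffice to carry every state of a steerable system into $\cD$. By continuous dependence, the same pulses suffice for nearby systems. This proves the claim.

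By the Arzel\`a--Ascoli theorem, the closure in $\mathcal X$ of the set of quadruples with $C^3$ norm at most $k$ is compact. Its elements at distance at least $1/k$ from $\mathcal X\setminus\mathcal U$ form a compact subset of $\mathcal U$. Enumerate the countably many frames, and let $\cF_k$ be the union of these subsets over the first $k$ frames.
\end{proof}

Apply Proposition~\ref{prop:family} to $\cF_k$ with $\varepsilon=1/k$. This yields a radius $r_k$ and a list $\mathcal M_k$ of $J_k$ pulses, which are combined in Algorithm~\ref{alg:universal}.

\begin{algorithm}
\DontPrintSemicolon
\caption{Universal Feedforward}
\label{alg:universal}
\footnotesize
\KwIn{The number of inputs $m\ge2$.}
\KwOut{A random signal $l:[0,\infty)\to\R^m$.}
\For{$k=1,2,\dots$}{
Play $kJ_k$ pulses, drawn independently and uniformly from $\mathcal M_k$.\;
Rest for a fixed time, at least $1$, that maps $\Ball_{r_k}$ into $\Ball_{r_{k+1}}$ in every system of $\cF_k$.\;
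Let $T_k$ be the current time, which is deterministic.\;
}
\end{algorithm}

\begin{theorem}\label{thm:universal}
Let $l$ be the signal of Algorithm~\ref{alg:universal}. Let $\Sigma$ be any system with $m$ inputs, in any state dimension, that satisfies Assumptions~\ref{as:main} and~\ref{as:ridge} and has $C^3$ data and $\kappa'>0$.
\begin{itemize}
\item[(i)] For every $x_0\in\cS$, the solution stays in $\cS$ and converges to the origin with probability one. With probability one, it converges for almost every $x_0\in\cS$.
\item[(ii)] There is $k_0=k_0(\Sigma)$ such that, if $l$ is set to zero after $T_k$ with $k\ge k_0$, then the solution from each $x_0\in\cS$ converges to the origin exponentially with probability at least $1-e^{-k}$.
\end{itemize}
\end{theorem}

\begin{proof}
Safety follows from \eqref{eq:hdot}. By Lemma~\ref{lem:exhaust}, there is $k_0$ such that $\Sigma\in\cF_k$ for all $k\ge k_0$. Fix such a $k$. By Proposition~\ref{prop:family}(c), each pulse of stage $k$ ends in $\Ball_{r_k}$ with conditional probability at least $1/J_k$, whatever the past. By part (b), once one pulse does so, all later pulses of the stage do as well. The last pulse therefore ends in $\Ball_{r_k}$ with probability at least $1-(1-1/J_k)^{kJ_k}\ge1-e^{-k}$. Part (a) now gives (ii).

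On the same event, the solution begins stage $k+1$ in $\Ball_{r_{k+1}}$. By (a), (b) and induction, it begins every stage $j>k$ in $\Ball_{r_j}$ and stays in $\Ball_{1/j}$ throughout that stage. Hence it converges to the origin. Letting $k\to\infty$ proves the first claim in (i), and Fubini's theorem gives the second.
\end{proof}

\begin{remark}
The exceptional event may depend on $\Sigma$. The signal of Algorithm~\ref{alg:universal} is bounded on each stage, but we do not claim a bound that is uniform over the stages. If the system is known to lie in a given compact family, the finite list of Proposition~\ref{prop:family} suffices. Playing it at random and then resting gives a bounded vanishing signal whose failure probability is exponentially small in the playing time, uniformly over the family.
\end{remark}

\subsection{Example: Full Actuation and Sharpness}

Let $m=n\ge2$. This is the model $\dot x=f(x)+g(x)u+l(t)$ of \cite{oliveira} when $g$ has full row rank, since minimizing $|u|^2$ there corresponds to the weight $G=(gg^\top)^{-1}$ here. In addition to Assumption~\ref{as:main}(a) and (b), suppose that $\cS$ is connected, that $\nabla h\ne0$ where $h=0$, and that the critical points of $h$ in $\cS$ are nondegenerate. Then $\phi=\kappa(h)>0$ on $\cZ$, so Assumption~\ref{as:main}(c) holds.

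Such a system is steerable. A short segment along $\nabla h$ leads from any boundary point into the interior of $\cS$, which is connected. Any smooth interior path to the origin obeys the barrier constraint if it is traversed slowly. Thus Theorem~\ref{thm:main} applies for any number and shape of obstacles, and Assumption~\ref{as:ridge} holds if the origin is a local maximum of $h$.

The next result shows that the exponential order in Corollary~\ref{cor:volume} cannot be improved, even for one convex obstacle. Take $n=m=2$, $f(x)=-x$, $G=I$ and $h=h_Bh_U$, where
\begin{equation}\label{eq:example}
h_B=36-|x|^2,\qquad h_U=x_1^2+16(x_2-2)^2-16 .
\end{equation}
The safe set is a disk with an elliptical hole in its interior.

\begin{proposition}\label{prop:sharp}
For any $\kappa$ as in Assumption~\ref{as:main}, this system satisfies the hypotheses of Theorem~\ref{thm:main}. For every $A>0$ there are $a_1,a_2>0$ with the following property. If $|l(t)|\le A$ for all $t$, and $|l(t)|\le1/4$ for $t\ge T$, then the initial states that do not converge to the origin have area at least $a_1e^{-a_2T}$. In particular, no vanishing feedforward achieves convergence from almost every state.
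\end{proposition}

\begin{proof}
Only the nondegeneracy of the critical points needs checking. We have
\begin{equation}
\begin{aligned}
\partial_1h&=2x_1(h_B-h_U),\\
\partial_2h&=32(x_2-2)h_B-2x_2h_U .
\end{aligned}
\end{equation}
Off the axis $x_1=0$, the functions $h_B-h_U$ and $x_2$ are local coordinates, and $4h=(15x_2^2-64x_2+84)^2-(h_B-h_U)^2$. The quadratic in $x_2$ is positive, so the critical points there are nondegenerate saddles. On the axis, $\partial_{12}h=0$, and $h(0,\cdot)$ is a quartic with four simple real roots, so $\partial_{22}h\ne0$ at its critical points. If $\partial_{11}h=2(h_B-h_U)$ vanished at such a point of $\cS$, then $x_2=32/15$, but $(0,32/15)\notin\cS$.

Let $Q=\{x\in\cS:|x_1|\le1,\ x_2\ge2\}$. On $Q$, the inequality $h_U\ge0$ forces $x_2>2.96$. A solution can thus leave $Q$ only through $|x_1|=1$. Let $|l|\le1/4$ and $x_1=1$. By \eqref{eq:u}, $u$ is a nonnegative multiple of $\nabla h$, and $|u|\le|l-x|\le25/4$. If $\partial_1h\le0$, then $u_1\le0$. Otherwise $h_U<h_B$, so $\partial_1h\le2h_B$ and $\partial_2h\ge(30x_2-64)h_B\ge24h_B$, which gives $u_1\le|u|/12$. In both cases
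\begin{equation}
\dot x_1\le-1+\tfrac14+\tfrac{25}{48}<0 .
\end{equation}
The side $x_1=-1$ is symmetric. Hence $Q$ is forward invariant after time $T$.

The map $\varphi(T;\cdot)$ is homotopic to the identity within $\cS$. The image of the ellipse $\{h_U=0\}$ therefore winds around $(0,2)$, and some $x_0\in\cS$ is mapped to a point $(0,x_2)$ with $x_2\ge3$. All points of $\cS$ within distance $1$ of that point lie in $Q$. Let $L$ be a Lipschitz constant of $F(\cdot,l)$ on $\cS$ for $|l|\le A$. Every initial state within $e^{-LT}$ of $x_0$ is then trapped in $Q$. Since $\cS$ has a smooth boundary, these states have area at least $a_1e^{-2LT}$.
\end{proof}

\subsection{Example: A Double Integrator in an Unknown Workspace}

For mechanical systems, Assumption~\ref{as:ridge} need not restrict the position of the target. Consider
\begin{equation}\label{eq:double}
\dot q=v,\qquad \dot v=-q-2v+u+l(t),\qquad q,v\in\R^m,
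\end{equation}
with $m\ge2$. The drift is linear and Hurwitz, so it is contracting in a quadratic norm. Let $h_0$ be a smooth function on $\R^m$ with $h_0(0)>0$ and with zero as a regular value, such that the workspace $\mathcal Q=\{h_0\ge0\}$ is compact and connected. Let $G\succ0$ and $\kappa$ be smooth, with $\kappa(0)=0$ and $\kappa'>0$. We use the backstepping barrier of \cite{taylor},
\begin{equation}\label{eq:backstep}
h(q,v)=h_0(q)-\frac\gamma2|v-v_0(q)|^2 .
\end{equation}
Here $v_0$ is smooth, $v_0(0)=0$, and $\nabla h_0^\top v_0+\kappa(h_0)>0$ on $\mathcal Q$. One such choice is $v_0=|q|^2\nabla h_0$.

\begin{corollary}\label{cor:double}
There is $\gamma_0>0$, depending on $h_0$, $v_0$ and $\kappa$, such that for $0<\gamma\le\gamma_0$ the signal of Algorithm~\ref{alg:universal} drives \eqref{eq:double}, filtered with the barrier \eqref{eq:backstep}, from each state in $\cS$ to the origin almost surely, with $q(t)\in\mathcal Q$ for all $t$.
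\end{corollary}

\begin{proof}
Put $\omega=v-v_0(q)$. Then $e=-\gamma\omega$ and $\nabla_v^2h=-\gamma I$. On $\cZ$, where $\omega=0$, we have $\phi=\nabla h_0^\top v_0+\kappa(h_0)>0$. So Assumption~\ref{as:main} holds and the origin lies on the ridge. It remains to prove steerability.

From any state in $\cS$, choose the input so that $\dot\omega=-V\omega/|\omega|$ until $\omega=0$. Then $\dot h+\kappa(h)=\nabla h_0^\top v+\kappa(h)+\gamma V|\omega|$. The sum of the first two terms is bounded on $\cS$ and positive near $\cZ$, so the barrier constraint holds for large $V$.

Now start from $(q_0,v_0(q_0))$ with $q_0\in\mathcal Q$. There is a $C^2$ curve $q(t)$ with these initial data that ends at rest at the origin and satisfies $\dot h_0+\kappa(h_0)>0$. To obtain it, follow $v_0$ briefly so as to be in the interior of $\mathcal Q$, slow down to rest along the same orbit, and then move slowly along an interior path. Slowing down preserves the inequality, because in the interior it holds for both velocities $v_0$ and $0$. A $C^2$-small modification of this curve serves all nearby initial points. By compactness of $\mathcal Q$, the curves can be chosen with a uniform margin in the inequality and a uniform $C^2$ bound. Along them $\dot h+\kappa(h)=\dot h_0+\kappa(h_0)+O(\gamma)$, which is positive for small $\gamma$. The system is thus steerable, and Theorem~\ref{thm:universal} applies.
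\end{proof}

\section{Conclusion}

In this paper, we showed that, under Assumption~\ref{as:main}, a state-independent feedforward can do for almost all initial states what separate inputs can do for each of them. It restores incremental exponential stability on the compact subsets of an open set of full measure. A vanishing version misses only an exponentially small set, and this order is optimal. When the target lies on the ridge and the data are sufficiently regular, one random signal serves all steerable systems with a given number of inputs. The proofs use large inputs and compactness arguments, and they do not bound the number of pulses in terms of the geometry. They also do not cover input constraints, several simultaneous barrier constraints, or filters with a single input, such as the one in the example of \cite{oliveira}. We leave these questions open.

\end{document}
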